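# Optimal Strategies from Last-Passage Percolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Gambler hedges over $n$ events against a Casino that chooses binary losses. Abernethy, Warmuth and Yellin solved this game when the best single event has a loss budget $k$, and arrived at the Coupon Collector's Problem. We ask what replaces the coupon collector when the budget belongs to a Rival who may move between events. We solve the game exactly for a general class of Rivals, which includes tracking the best expert with $m$ switches. When the Rival pays for his moves out of his budget, the value is an expected last-passage time. When he may only move forward through the events, it is the expected largest eigenvalue of a complex Wishart matrix. For losses in $[0,1]$ and no budget, we show that the optimal competitive ratio is the reciprocal of the current of a particle system. Against a Rival who pays $1/2$ per step along a line, it is exactly $4-6/(n+1)$.

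## 1 Introduction

We study sequential betting against a benchmark that moves. There are two players, a Gambler and a Casino. A third character, the Rival, makes his choices in hindsight and determines when play ends.

**Gambler vs. Casino, with a Rival:**

1. Each day the Gambler splits one dollar among $n$ events according to a distribution $\mathbf w$.
2. Having seen $\mathbf w$, the Casino picks any loss vector $\boldsymbol\ell\in\{0,1\}^n$. The Gambler pays $\mathbf w\cdot\boldsymbol\ell$.
3. The Rival sits at one event each day and takes its loss. Public rules limit his moves and his losses.
4. Play ends as soon as no itinerary for the days so far obeys these rules.

For a Rival who never moves and can afford $k$ losses, this is the hedge setting of [FS97] with a loss budget. Abernethy, Warmuth and Yellin [AWY08] showed that an optimal Casino then deals one loss per day to a uniformly random event. The value is $1/n$ times the expected number of draws needed to collect $k+1$ full sets of $n$ coupons.

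The closest later work is by Abernethy and Warmuth [AW10], who extended the random playout to general budgets for an adversary that picks one action per round. In our terms this solves the game in which $\boldsymbol\ell$ must be a unit vector, and we use their argument. That restriction is not harmless in general. With a fixed horizon it removes a factor of order $\sqrt{\ln n}$ from the regret [LS14]. For unrestricted losses and a fixed or geometric horizon, explicit solutions exist only for a few events, even against a Rival who never moves [GPS16, CD26].

Moving benchmarks are usually handled by Fixed Share and its relatives [HW98, CGLS12], or by methods from metrical task systems [BB00, BCNS12]. These give upper bounds. Exact answers are known for other losses, such as mix loss [AKCV16] and square loss [KMBA15]. We know of none for hedging over $n$ events.

In this paper we show that the random Casino is optimal among *all* Casinos, however the Rival moves (Theorem 7). This gives the exact minimax strategy for tracking the best expert under a loss budget. We then identify the process that replaces the coupon collector as last-passage percolation (Theorem 9). If the Rival may move from $i$ to any $j>i$ but never back, the answer is

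$$V=\mathbb E\,\lambda_{\max}(ZZ^*),$$

where $Z$ is an $n\times(k+1)$ matrix of independent standard complex Gaussians (Theorem 13). Finally we drop the budget, allow real losses, and determine the optimal competitive ratio for arbitrary finite integer moving costs (Theorems 12 and 14).

Section 2 defines the game, Section 3 studies a random Casino, and Section 4 proves that it is optimal. Section 5 gives the percolation formulas, and Section 6 treats the game without a budget. We evaluate examples in Section 7, compare with earlier bounds in Section 8, and list open problems in Section 9.

## 2 The Value of the Game

A *position* of the Rival records where he sits and what resources he has spent.

**Definition 1** *A Rival is a finite nonempty partially ordered set $(X,\preceq)$ of positions. Each $x\in X$ sits at an event $\mathrm{ev}(x)\in[n]$ and may have a successor $x^+\succ x$. The Rival starts anywhere, and between days he may move from $x$ to any $y\succeq x$. When his event loses he is sent from $x$ to $x^+$, or is eliminated if $x$ has no successor.*

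We list some examples. The coordinate $s\in\{0,\dots,k\}$ is the budget spent. The successor raises $s$ by one, and positions with $s=k$ have none.

- *The tracking Rival* may switch events $m$ times. His positions are $(i,s,r)$ with $0\le r\le m$, and $(i,s,r)\preceq(j,s',r')$ iff $s\le s'$ and $r+\mathbf 1[i\ne j]\le r'$.
- *A fare-paying Rival* spends $c_{ij}\in\{0,1,\dots,\infty\}$ of his budget to go from $i$ to $j$. We assume $c_{ii}=0$, the triangle inequality, and $c_{ij}+c_{ji}>0$ for $i\neq j$. His positions are $(i,s)$, and $(i,s)\preceq(j,s')$ iff $s+c_{ij}\le s'$.
- *The static Rival* of [AWY08] has $c_{ij}=\infty$ for all $i\ne j$.
- *The ordered Rival* has $c_{ij}=0$ for $i\le j$ and $c_{ij}=\infty$ otherwise.

The *state* of the game is the set $S$ of positions that the Rival could occupy on the coming day. It is closed upward and starts as $X$. Writing ${\uparrow}$ for upward closure, a loss vector takes $S$ to

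$$S\circ\boldsymbol\ell:={\uparrow}\Big(\{x\in S:\ell_{\mathrm{ev}(x)}=0\}\cup\{x^+:x\in S,\ \ell_{\mathrm{ev}(x)}=1\}\Big),\tag{1}$$

where missing successors are omitted.

**Definition 2** *For an upward closed $S\subseteq X$, the value $V(S)$ is the infimum over Gambler strategies of the supremum over loss sequences of the total paid, starting from $S$, until the state is empty.*

The last day's payment is included, and the Casino may prolong the game forever if it wishes.

For a fare-paying Rival, the state is described by the work function $\mathbf h$ of [BLS92]. Here $h_j$ is the least cost, in losses plus fares, of an itinerary that covers the past days and then moves to $j$. It starts at $\mathbf 0$.

**Notation:**

| | |
|---|---|
| $K:=k+1$ | (number of budget levels) |
| $\mathbf e_i,\ \mathbf 1$ | (unit vector, all-ones vector) |
| $\mathrm{cl}(\mathbf g)_j:=\min_i\,(g_i+c_{ij})$ | (closure under moves) |
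| $S_{\mathbf h}:=\{(i,s):h_i\le s\le k\}$ | (state with work function $\mathbf h$) |

For fare-paying Rivals, (1) reads $S_{\mathbf h}\circ\boldsymbol\ell=S_{\mathrm{cl}(\mathbf h+\boldsymbol\ell)}$.

**Lemma 3** *For any Rival and any states $S,S'$:*

(a) $(S\cup S')\circ\boldsymbol\ell=(S\circ\boldsymbol\ell)\cup(S'\circ\boldsymbol\ell)$.

(b) *If $\boldsymbol\ell\le\boldsymbol\ell'$, then $S\circ\boldsymbol\ell'\subseteq S\circ\boldsymbol\ell\subseteq S$.*

(c) *If $i\ne j$, then $(S\circ\mathbf e_i)\cup(S\circ\mathbf e_j)=S$.*

(d) *If $x$ is minimal in $S$ and sits at $i$, then $x\notin S\circ\mathbf e_i$.*

**Proof:** Part (a) is immediate from (1). For (b), raising a loss replaces some generators $x$ in (1) by $x^+\succ x$ or deletes them, and $S\circ\mathbf 0=S$. For (c), no position sits at both $i$ and $j$. For (d), each generator of $S\circ\mathbf e_i$ lies in $S$, and either sits at another event or is strictly above an element of $S$. So none of them is $\preceq x$. ■

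## 3 A Randomized Casino

### 3.1 Lifetimes

Give each event an independent Poisson clock of rate one, and let the Casino play $\mathbf e_i$ whenever clock $i$ rings. The loss vectors are then independent and uniform on the unit vectors. We run all starting states on the same clocks.

**Definition 4** *The lifetime $T(S)$ is the time at which the process started from $S$ becomes empty. Let*

$$\tau(S):=\mathbb E\,T(S),\qquad p_i(S):=\tau(S)-\tau(S\circ\mathbf e_i).$$

By Lemma 3(b,d), a nonempty state shrinks at rate at least one, so $\tau(S)\le|S|$. By Lemma 3(a), for every outcome of the clocks,

$$T(S\cup S')=\max\{T(S),T(S')\}.\tag{2}$$

In particular $T$ is monotone under inclusion.

### 3.2 Lifetime Differences as Bets

The first lemma is the random playout identity of [AWY08, AW10].

**Lemma 5** *For $S\ne\emptyset$, the vector $\mathbf p(S)$ is a distribution.*

**Proof:** Its entries are nonnegative by monotonicity. Conditioning on the first ring gives $\tau(S)=\frac1n+\frac1n\sum_i\tau(S\circ\mathbf e_i)$, so they sum to one. ■

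The second lemma handles simultaneous losses.

**Lemma 6** *For every state $S$ and every $\boldsymbol\ell\in\{0,1\}^n$,*

$$\mathbf p(S)\cdot\boldsymbol\ell\le\tau(S)-\tau(S\circ\boldsymbol\ell).$$

**Proof:** Assume $\boldsymbol\ell\neq\mathbf 0$. Fix the clocks and let $\Delta_i:=T(S)-T(S\circ\mathbf e_i)\ge0$. Lemma 3(c) and (2) give $\min\{\Delta_i,\Delta_j\}=0$ for $i\ne j$. Thus *at most one $\Delta_i$ is positive*, and

$$\sum_{i:\ell_i=1}\Delta_i=\max_{i:\ell_i=1}\Delta_i\le T(S)-T(S\circ\boldsymbol\ell),$$

where the inequality is Lemma 3(b). Now take expectations. ■

The lemma fails for general stopping rules. If play ended at the first loss of any event, unit vectors could force only $1/n$, while $\boldsymbol\ell=\mathbf 1$ would force $1$. What matters here is that play continues as long as *some* itinerary survives.

## 4 The Optimal Strategy

**Theorem 7** *For every Rival and every state, $V(S)=\tau(S)$. Betting $\mathbf p(S)$ at each nonempty state $S$ is optimal, and every optimal strategy from $S$ begins with this bet.*

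**Proof:** (*English Version*) Think of $\tau(S)$ as a reserve from which the Gambler pays. A single loss costs him exactly the drop in the reserve, and several losses at once cost him no more than the drop. Against the random Casino, on the other hand, he pays at rate one in expectation whatever he does. ■

**Proof:** (*Formal Version*) Suppose the Gambler bets $\mathbf p$ and the states are $S=S_0,S_1,\dots$. By Lemma 6, his loss over the first $t$ days is at most

$$\tau(S)-\tau(S_t).\tag{3}$$

Hence $V(S)\le\tau(S)$.

Against the random Casino, any strategy has conditional expected loss $1/n$ on each day played. By Wald's identity the expected number of days is $n\tau(S)$. The expected total is therefore $\tau(S)$, so $V(S)\ge\tau(S)$.

Finally, if the first bet is $\mathbf w\ne\mathbf p(S)$, then $w_i>p_i(S)$ for some $i$. Since the Casino may answer with $\mathbf e_i$, the worst-case total is at least $w_i+\tau(S\circ\mathbf e_i)>\tau(S)$. ■

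Loss bounds are usually stated under a promise that the benchmark stays within its budget.

**Corollary 8** *The minimax total loss over the sequences that the Rival survives is $\tau(X)-1$.*

**Proof:** Lemma 6 with $\boldsymbol\ell=\mathbf 1$ shows that $\tau(S)\ge1$ for $S\neq\emptyset$, so (3) gives the upper bound. Conversely, a strategy that pays at most $B$ on such sequences pays at most $B+1$ in our game. ■

## 5 Chains, Sampling and Hardness

### 5.1 The Heaviest Chain

Attach independent exponential weights $\omega_x$ of mean one to the positions. The *last-passage time* of a state is

$$G(S):=\max\{\omega_{x_1}+\dots+\omega_{x_r}:\ x_1\prec\dots\prec x_r\text{ in }S\},\qquad G(\emptyset):=0.$$

The maximizing chain is almost surely unique, and it begins at a minimal element of $S$.

**Theorem 9** *For a fare-paying Rival and a nonempty state $S$,*

$$V(S)=\mathbb E\,G(S),\qquad p_i(S)=\Pr(\text{the heaviest chain in }S\text{ begins at event }i).$$

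**Proof:** The positions at event $i$ form a chain, so at most one of them is minimal in $S$. We claim that $\mathbf e_i$ deletes this element, if it exists, and nothing else. It is deleted by Lemma 3(d), and positions at other events remain. Suppose that $y\in S$ sits at $i$ and $x\prec y$ for some $x\in S$. If $x$ sits elsewhere, then $x$ remains. If $x$ sits at $i$, then $x^+\preceq y$. In both cases $y\in S\circ\mathbf e_i$.

So the random Casino deletes each minimal element at rate one. We now use the standard passage from growth to percolation [Ros81, GW91]. By memorylessness, the same Markov process results from deleting each $x$ exactly $\omega_x$ time units after it becomes minimal. By induction, $x$ is then deleted at a time equal to the weight of the heaviest chain in $S$ ending at $x$. Thus $T(S)$ and $G(S)$ have the same law, and Theorem 7 gives the first formula.

If no minimal element sits at $i$, both sides of the second formula vanish. Otherwise call that element $x$. Let $A:=G(\{y:y\succ x\})$ and $B:=G(S\setminus\{x\})$. Then $A\le B$, the pair $(A,B)$ is independent of $\omega_x$, and $G(S)=\max\{\omega_x+A,B\}$. Therefore

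$$p_i(S)=\mathbb E\big(\omega_x-(B-A)\big)_+=\mathbb E\,e^{-(B-A)}=\Pr(\omega_x+A>B).\qquad■$$

For the static Rival, $X$ consists of $n$ disjoint chains. The value is then the expected maximum of $n$ independent Gamma$(K)$ variables, which is the continuous-time form of the coupon collector in [AWY08].

### 5.2 A Randomized Algorithm

A Gambler whose coin tosses are hidden from the Casino can play optimally in expectation with one sample per day.

**Algorithm 1** Sampling an event from $\mathbf p(S)$

```
for x = (i,s) in S, from the top of the order downward do
    draw ω from the exponential distribution of mean 1
    W(x) ← ω + max{ W(i,s+1), W(j,s+c_ij) for j ≠ i }   (W = 0 above level k)
end for
Return the event of the position that maximizes W.
```

This takes $O(n^2K)$ operations. Exact evaluation is much harder, as it is for project networks with discrete durations [Hag88].

**Proposition 10** *Computing $V(X)$ from the fares is #P-hard, even for $k=0$.*

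**Proof:** Counting the linear extensions of a partial order $P$ on $[n]$ is #P-complete [BW91]. Set $c_{ij}=0$ if $i\preceq j$ in $P$, and $c_{ij}=\infty$ otherwise. With $k=0$ we get $X=P$. Put $G:=G(P)$ and $\varphi(z):=\mathbb E\,e^{-zG}$.

Let $v_r$ be the value after a disjoint chain of $r$ new events is added, and let $\Gamma_r$ be the weight of that chain. By Theorem 9,

$$v_{r+1}-v_r=\Pr(\Gamma_{r+1}>G)=\sum_{j=0}^r\frac{(-1)^j\varphi^{(j)}(1)}{j!}.$$

So $v_0,\dots,v_{n^2+1}$ give the derivatives of $\varphi$ at $1$ through order $n^2$.

Summing over the order of deletions gives $\varphi(z)=\sum_\sigma\prod_{t=1}^n(z+a_{\sigma,t})^{-1}$. Here $\sigma$ ranges over linear extensions, and $a_{\sigma,t}\in[n]$ counts the minimal elements before step $t$. Hence $\varphi(z)\prod_{a=1}^n(z+a)^n$ is a polynomial of degree $n^2-n$ whose leading coefficient counts the linear extensions. Leibniz's rule recovers that coefficient from the derivatives in polynomial time. ■

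## 6 The Game without a Budget

Now let $n\ge2$, let all fares be finite, and put $C:=\max c_{ij}$. We remove the budget and let the Casino choose any $\boldsymbol\ell\in[0,1]^n$. The work function is still updated by $\mathbf h\leftarrow\mathrm{cl}(\mathbf h+\boldsymbol\ell)$. Write $L$ for the Gambler's loss so far, and $L^*:=\min_jh_j$ for the cost of the best itinerary. The *optimal ratio* is the least $\rho$ for which some strategy keeps $L-\rho L^*$ bounded above, uniformly over loss sequences.

Let $H$ be the set of nonnegative integer vectors with $g_j\le g_i+c_{ij}$ for all $i,j$. It is closed under coordinatewise minimum and maximum. Call event $i$ *free* at $\mathbf g\in H$ if $\mathbf g+\mathbf e_i\in H$. If $i$ is not free, then $\mathrm{cl}(\mathbf g+\mathbf e_i)=\mathbf g$. So the random Casino raises each free coordinate at rate one.

If $\mathbf g\le\mathbf g'$ in $H$, then $\mathbf g'$ can be reached from $\mathbf g$ by such steps. Indeed, for $\mathbf g\neq\mathbf g'$ and large $k$, the set $S_{\mathbf g}\setminus S_{\mathbf g'}$ contains a minimal element $(i,g_i)$ of $S_{\mathbf g}$. This $i$ is free and has $g_i<g'_i$. Modulo multiples of $\mathbf 1$, the process is therefore a finite irreducible Markov chain. Its *current* $J$ is the stationary probability that event $1$ is free.

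**Lemma 11** *There is a nondecreasing $\Phi:H\to\mathbb R$ with $\Phi(\mathbf 0)=0$ such that, writing $q_i(\mathbf g):=\Phi(\mathrm{cl}(\mathbf g+\mathbf e_i))-\Phi(\mathbf g)$:*

(a) *$\mathbf q(\mathbf g)$ is a distribution.*

(b) *$\mathbf q(\mathbf g)\cdot\boldsymbol\ell\le\Phi(\mathrm{cl}(\mathbf g+\boldsymbol\ell))-\Phi(\mathbf g)$ for binary $\boldsymbol\ell$.*

(c) *If $\mathbf g\le\mathbf g'$ and $g_i=g_i'$, then $q_i(\mathbf g)\le q_i(\mathbf g')$.*

(d) $\Phi(\mathbf g+\mathbf 1)=\Phi(\mathbf g)+1/J$.

**Proof:** Let $\tau_k(\mathbf g)$ be $\tau(S_{\mathbf g})$ for budget $k$, and let $\Phi_k(\mathbf g):=\tau_k(\mathbf 0)-\tau_k(\mathbf g)$. This function is nondecreasing. By Lemmas 5 and 6 it satisfies (a) and (b) at $\mathbf g$ once $k\ge\min_i g_i$.

It also satisfies (c). This is trivial unless $i$ is free at $\mathbf g$. In that case $\mathbf g+\mathbf e_i$ and $\mathbf g'$ have minimum $\mathbf g$ and maximum $\mathbf g'+\mathbf e_i\in H$. So $S_{\mathbf g+\mathbf e_i}$ and $S_{\mathbf g'}$ have union $S_{\mathbf g}$ and intersection $S_{\mathbf g'+\mathbf e_i}$. By (2) and monotonicity,

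$$T(S_{\mathbf g})+T(S_{\mathbf g'+\mathbf e_i})\le T(S_{\mathbf g+\mathbf e_i})+T(S_{\mathbf g'}),$$

and taking expectations gives (c).

Each free step raises $\Phi_k$ by at most one, so $0\le\Phi_k(\mathbf g)\le\sum_ig_i$. Hence the averages $\frac1N\sum_{k=1}^N\Phi_k$ converge pointwise along a subsequence. The limit $\Phi$ is nondecreasing and satisfies (a)–(c).

Since $\tau_k(\mathbf g+\mathbf 1)=\tau_{k-1}(\mathbf g)$, the average of $\Phi_k(\mathbf g+\mathbf 1)-\Phi_k(\mathbf g)$ telescopes to $(\tau_N(\mathbf g)-\tau_0(\mathbf g))/N$. Along the subsequence, this gives

$$\Phi(\mathbf g+\mathbf 1)-\Phi(\mathbf g)=\lim\tau_N(\mathbf 0)/N=:\rho\quad\text{for every }\mathbf g.\tag{4}$$

Thus $\Phi(\mathbf g)-\rho g_1$ is a function on the finite chain. By (a), its drift is $1-\rho\,\mathbf 1[\text{event 1 is free}]$. The stationary mean of a drift is zero, so $\rho J=1$. ■

The drift equation is a finite linear system, and it determines $\Phi$.

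**Theorem 12** *The optimal ratio is $1/J$. The bets*

$$\mathbf w(\mathbf h):=\int_0^1\mathbf q(\lfloor\mathbf h+u\mathbf 1\rfloor)\,du$$

*guarantee $L\le(L^*+C)/J$ at all times, for all losses in $[0,1]^n$.*

**Proof:** (*English Version*) Round the work function using one random offset for all coordinates, as in the Lovász extension [Lov83]. This produces a binary game with the same expected losses. The rounded bet on an event is largest for the offsets at which that event is about to cross an integer. Those are exactly the offsets at which its rounded loss is one. So rounding can only overcharge the Gambler. ■

**Proof:** (*Formal Version*) For $u\ge0$ put

$$\mathbf g^u:=\lfloor\mathbf h+u\mathbf 1\rfloor,\qquad\boldsymbol\ell^u:=\lfloor\mathbf h+\boldsymbol\ell+u\mathbf 1\rfloor-\mathbf g^u\in\{0,1\}^n.$$

Let $\mathbf h':=\mathrm{cl}(\mathbf h+\boldsymbol\ell)$. Because the fares are integers, $\mathbf g^u\in H$ and $\lfloor\mathbf h'+u\mathbf 1\rfloor=\mathrm{cl}(\mathbf g^u+\boldsymbol\ell^u)$. Define $\Psi(\mathbf h):=\int_0^1\Phi(\mathbf g^u)\,du$. By Lemma 11(b),

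$$\Psi(\mathbf h')-\Psi(\mathbf h)\ge\sum_i\int_0^1q_i(\mathbf g^u)\,\ell_i^u\,du.$$

Fix $i$. Both factors of the integrand have period one in $u$, the first by Lemma 11(d). So we may integrate over $[u_0,u_0+1)$, where $u_0\ge0$ and $h_i+u_0$ is an integer. On this interval $\mathbf g^u$ is nondecreasing and $g^u_i$ is constant, so $q_i(\mathbf g^u)$ is nondecreasing by Lemma 11(c). Also, $\ell_i^u=1$ exactly on the final subinterval of length $\ell_i$. The integral is therefore at least $\ell_i\,w_i(\mathbf h)$.

Summing over events and days gives $L\le\Psi(\mathbf h)$. Since $\mathbf h\le(L^*+C)\mathbf 1$, monotonicity and Lemma 11(d) give

$$L\le\frac1J\int_0^1\lfloor L^*+C+u\rfloor\,du=\frac{L^*+C}J.$$

For the lower bound, play $t$ independent uniform unit vectors. Every strategy has $\mathbb EL=t/n$, while the ergodic theorem gives $\mathbb EL^*\le\mathbb Eh_1=(J+o(1))\,t/n$. So no ratio below $1/J$ is possible. ■

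## 7 Connections to Random Matrices and Exclusion Processes

### 7.1 The Ordered Rival

Let $Z$ be an $n\times K$ matrix of independent standard complex Gaussians, with $\mathbb E|Z_{ij}|^2=1$, and let $\lambda:=\lambda_{\max}(ZZ^*)$. We use two published facts.

- The last-passage time of the $n\times K$ grid, with its product order and independent exponential weights of mean one, has the law of $\lambda$ [Joh00, Proposition 1.4 and Remark 1.5].
- Let $\sigma:=(\sqrt n+\sqrt K)^{4/3}(nK)^{-1/6}$. If $n\to\infty$ and $K/n$ has a finite positive limit, then $(\lambda-(\sqrt n+\sqrt K)^2)/\sigma$ converges with all moments to the GUE Tracy–Widom law [Joh00; LR10, (1.5) and the remarks after Corollary 3]. We write $-\mu=-1.771\ldots$ for the mean of that law.

**Theorem 13** *Against the ordered Rival,*

$$V(X)=\mathbb E\,\lambda_{\max}(ZZ^*).$$

*If $n\to\infty$ and $K/n$ has a finite positive limit, then*

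$$V(X)=(\sqrt n+\sqrt K)^2-(\mu+o(1))\,\frac{(\sqrt n+\sqrt K)^{4/3}}{(nK)^{1/6}}.$$

*If $n$ is fixed and $K\to\infty$, then $V(X)=K+(\gamma_n+o(1))\sqrt K$, where $\gamma_n$ is the expected largest eigenvalue of an $n\times n$ GUE matrix with entries of variance one.*

**Proof:** The order on $X$ is the product order on $[n]\times\{0,\dots,k\}$. The first two claims follow from Theorem 9 and the facts above. For the third, $(ZZ^*-KI)/\sqrt K$ converges in law to the GUE matrix by the central limit theorem. Its expected squared Frobenius norm is $n^2$, so the mean of its largest eigenvalue converges too. ■

In particular the value is unchanged when the number of events is exchanged with the number of budget levels, a symmetry that is not apparent from the rules.

### 7.2 Exact Ratios

**Theorem 14** *For $n\ge2$ and losses in $[0,1]$, the optimal ratio is*

(a) $1+\frac12+\dots+\frac1n$, *if every switch costs $1$;*

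(b) $1+\frac{n-1}D$, *if forward moves are free and every backward jump costs an integer $D\ge1$;*

(c) $4-\frac6{n+1}$, *if moving from $i$ to $j$ costs $|i-j|/2$.*

**Proof:** (a) A set of positions is a chain exactly when it has at most one position on each level $s$. So $G(X)$ is a sum of $K$ maxima of $n$ exponentials, each with mean $\sum_{j\le n}1/j$. Apply (4).

(b) Let $d_1:=g_n+D-g_1$, and $d_i:=g_{i-1}-g_i$ for $i\ge2$. The fare constraints say that all $d_i\ge0$, and these numbers sum to $D$. Event $i$ is free iff $d_i>0$. Raising $g_i$ moves one unit from $d_i$ to $d_{i+1}$, with indices taken cyclically. This is a closed cycle of $n$ queues with $D$ customers.

Every configuration has as many incoming transitions as outgoing ones, namely its number of nonempty queues. The stationary law is therefore uniform, and

$$J=\binom{D+n-2}{n-1}\Big/\binom{D+n-1}{n-1}=\frac D{D+n-1}.$$

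(c) We have $(i-j)_+=\frac12|i-j|+\frac12(i-j)$, and the last term telescopes along an itinerary. Passing to the integer fares $c_{ij}=(i-j)_+$ thus changes $L^*$ by at most $(n-1)/2$ and leaves the ratio unchanged.

The constraints now say that $\eta_i:=g_i-g_{i+1}\in\{0,1\}$ for $i<n$. Regard $\eta_i=1$ as a particle at site $i$. Event $1$ inserts a particle at site $1$, and event $n$ removes one from site $n-1$. Any other event $i$ moves a particle from site $i-1$ to site $i$. A particle may only enter an empty site.

This is the totally asymmetric exclusion process on $N=n-1$ sites with open boundaries and all rates one. Its current is $(N+2)/(2(2N+1))$ [DDM92]. Hence $1/J=(4n-2)/(n+1)$. ■

Part (a) parallels the harmonic ratio for uniform task systems [BLS92]. Part (b) carries the leading term of Theorem 13 over to real losses.

**Corollary 15** *Let $n\ge2$ and $k\ge1$. There is a strategy with*

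$$L\le(\sqrt k+\sqrt{n-1})^2+1$$

*on every sequence in $[0,1]^n$ for which some nondecreasing itinerary has loss at most $k$.*

**Proof:** Use the fares in (b) with $D=\lceil\sqrt{(n-1)k}\,\rceil$. Then $L^*\le k$ and $C=D$, so Theorem 12 gives

$$L\le\Big(1+\frac{n-1}D\Big)(k+D)\le k+n-1+2\sqrt{(n-1)k}+1.\qquad■$$

## 8 Comparison to Previous Bounds

Exponential weights over $N$ candidate itineraries lose at most $k+\sqrt{2k\ln N}+\ln N$ [FS97]. For the ordered Rival and $t$ days, $N=\binom{t+n-1}{n-1}$, so this bound grows with the horizon. The drifting-expert bounds of [BCNS12] avoid the horizon. With $n-1$ switches they give regret of order $\sqrt{kn\ln n}+n\ln n$.

Neither logarithm is needed. When $k$ and $n$ grow proportionally, the minimax regret for binary losses is

$$2\sqrt{kn}+n-\Theta(n^{1/3}),$$

and Theorem 13 gives the constant in the last term. By Corollary 15, real losses add at most $O(n^{1/3})$.

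For the tracking Rival, Theorem 7 gives the exact value as an expected lifetime. Percolation also bounds it in the familiar form.

**Proposition 16** *Let $\theta>0$ and $A:=(m+1)\ln((1+\theta)n)$. Against the tracking Rival,*

$$V(X)\le K+(1+1/\theta)\big(\sqrt{2KA}+A\big).$$

**Proof:** Let $M:=m+1$. Build an auxiliary game with an event $(\pi,r)$ for each route $\pi\in[n]^M$ and each stage $r\in[M]$. Its Rival may move forward along one route for free and has no other moves. Give $(\pi,r)$ the loss of event $\pi_r$, and transfer the auxiliary bet on $(\pi,r)$ to $\pi_r$. The two Rivals survive the same sequences, and the two Gamblers pay the same amounts. By Theorem 9, $V(X)$ is at most the expected maximum of $n^M$ copies of the last-passage time $G$ of an $M\times K$ grid.

An identity of Rains implies that, for $0<a<b<1$,

$$\ln\mathbb E\,e^{(b-a)G}\le M\ln\frac ba+K\ln\frac{1-a}{1-b}$$

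[EJS20, Proposition 2.1 and Lemma 3.1]. For $\beta\in(0,1)$ take $a=(1-\beta)/(1+\theta-\beta)$ and $b=(1+\theta)a$. Then $(1-b)/(1-a)=\beta$ and $1/(b-a)=1/(1-\beta)+1/\theta$. Bounding the maximum by a sum of exponentials and applying Jensen's inequality gives

$$V(X)\le\Big(\frac1{1-\beta}+\frac1\theta\Big)\Big(A+K\ln\frac1\beta\Big).$$

Choose $1/\beta=1+\sqrt{2A/K}$, as in [FS97]. From $\ln(1/\beta)\le(1-\beta^2)/(2\beta)$, the term with $1/(1-\beta)$ is at most $K+\sqrt{2KA}+A$. From $\ln(1/\beta)\le\sqrt{2A/K}$, the other term is at most $(\sqrt{2KA}+A)/\theta$. ■

With $\theta=\ln n$ and $n\to\infty$, the regret term is asymptotic to the static hedge bound for $n^{m+1}$ experts, uniformly in $k$ and $m$. To leading order, the bound charges nothing for not knowing *when* the switches occur.

## 9 Conclusion

The coupon collector of [AWY08] is last-passage percolation on disjoint chains. Letting the benchmark move joins the chains, and the random Casino stays optimal. The same percolation model then supplies the value, the optimal bets and, as the budget grows, the optimal competitive ratio.

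Two questions remain open. Real losses do not change the optimal ratio, but we have not determined whether they change the exact value at a fixed integer budget against a moving Rival. Also, the linear system that defines the strategy in Theorem 12 can be exponentially large. It would be useful to have a sampler for that strategy as simple as Algorithm 1.
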